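# Non-linear Overrelaxation on Fine Meshes: Young's Rate from Starts of Bounded Energy, and the Critical Exponent Five

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-linear successive overrelaxation and its one-step Newton variant are studied for the consistently ordered difference analogues of $\Delta u=\sigma(u)$, $\sigma'\ge0$, on the square and the cube. The solution is assumed bounded, and the initial error may lie in any fixed ball of the discrete space $H^1$. On all sufficiently fine meshes, both processes with Young's parameter are shown to satisfy the error estimate of the linear theory, with a constant independent of the mesh. Their iterates differ by at most a positive power of the mesh width times this bound. In the plane, $\sigma'$ and $\sigma''$ may grow like $e^{o(u^2)}$. In space they may grow like $|u|^{p-1}$ with $p<5$. The exponent is sharp: for every $p\ge5$ there are non-linearities of this growth, depending on the grid point, for which the processes diverge from starts bounded in $H^1$. The three-dimensional proof rests on a dispersive estimate for overrelaxation.

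## 1. Introduction

The usual difference analogue of the Dirichlet problem for $\Delta u=\sigma(u)$, on the unit square ($d=2$) or cube ($d=3$) with mesh width $h=1/N$, is

$$f(x)\equiv Ax+h^2\sigma(x)-b=0,\qquad \sigma(x)_i=\sigma_i(x_i).\tag{1.1}$$

Here $A$ is scaled to have unit diagonal, and a constant factor has been absorbed in $\sigma$.

Ortega and Rockoff [1] compared two ways of overrelaxing (1.1). The extrapolated Gauss-Seidel process (E-G-S-P) solves each scalar equation exactly, while the extrapolated Gauss-Seidel-Newton process (E-G-S-N-P) takes one Newton step. They proved that the two have the same asymptotic rate, and that this rate is at least the one found by Young [2] for the linear problem. Their neighborhoods and constants depend on the mesh, so these results do not bound the work needed from a given start. In their experiments the two processes also took nearly the same number of sweeps from distant starts, which the local theory could not explain.

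We show that the local conclusions hold on arbitrarily large balls, uniformly on fine meshes, and in three dimensions we find exactly which powers of growth permit this. Assume that

$$\sigma_i\in C^2,\qquad \sigma_i'\ge0,\qquad \sigma_i'(t)+|\sigma_i''(t)|\le M(|t|),\tag{1.2}$$

where $M\ge1$ is non-decreasing. Call $M$ *subcritical* if

- $d=2$ and $\ln M(t)=o(t^2)$ as $t\to\infty$, or
- $d=3$ and $M(t)\le L(1+t)^{p-1}$ with $p<5$.

Fix $a\in(0,1)$, with $a<(5-p)/2$ if $d=3$. Let $\|\cdot\|_E$ be the discrete $H^1_0$ norm, and let $\omega$ be Young's parameter $\omega_h=2/(1+\sin\pi h)$. Suppose that $M$ is subcritical, that the solution satisfies $\|x^*\|_\infty\le R$, and that $\|x^{(0)}-x^*\|_E\le R$. We prove that, for $h\le h_0$, the iterates $x^{(n)}$ and $\tilde x^{(n)}$ of the two processes, taken in either order, satisfy

$$\|x^{(n)}-x^*\|_E\le C(1+nh)(\omega-1)^n\|x^{(0)}-x^*\|_E,\tag{1.3}$$

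$$\|x^{(n)}-\tilde x^{(n)}\|_E\le Ch^a(1+nh)(\omega-1)^n\|x^{(0)}-x^*\|_E\tag{1.4}$$

for all $n$. The constants $C$ and $h_0$ depend only on $d,M,a,R$. For the natural ordering, it follows that the numbers of sweeps needed to reduce the energy by a fixed small factor are of order $N$ and differ by $O(N^{1-a})$. In the plane the exponent $1-a$ is arbitrarily small.

For $d=3$ and $M(t)=L(1+t)^{p-1}$ with $p\ge5$, even convergence fails within the class (1.2). Thus the estimate (1.3) holds on this class for every $R$ if and only if $p$ is below the Sobolev exponent 5. Some bound on the start is also needed: for $\Delta u=u^3$ with zero boundary values, a test problem of [1], the E-G-S-P has cycles on arbitrarily fine meshes.

Earlier global convergence theorems for these processes ([3]–[6]) rest on monotonicity, contraction, or descent of the energy at every step. To our knowledge none gives Young's rate uniformly in $h$. The usual descent condition requires $h^2\sigma'$ to be at most of order $2-\omega$, hence of order $h$. In three dimensions a vector of unit energy can have height of order $h^{-1/2}$, so this condition fails once $p>3$. Accelerated global rates are known for modified algorithms, such as that of [7]; our concern is with the classical processes.

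The proof starts from Garabedian's observation [8] that overrelaxation resembles a damped wave equation. Rates for such continuous flows are obtained in [9]. We show that high peaks disperse before they can create much energy. The space-time method is that of Strichartz estimates, as applied to non-linear waves by Ginibre and Velo [10]. Dispersion on lattices in continuous time is studied in [11], and its use in numerical analysis in [12]. In the counterexamples we prescribe an orbit and fit a non-linearity to it, as is done for the heavy-ball method in [13].

Section 2 treats linear difference equations and Section 3 non-linear ones. In Section 4 the results are applied to the two processes. Section 5 contains the counterexamples.

## 2. Linear Difference Equations

Grid functions are defined on $G=\{1,\dots,N-1\}^d$ and extended by zero. Let $(Bx)_i$ be the mean of $x$ over the $2d$ neighbors of $i$. Then $A=I-B$, and $B$ has spectral radius $\rho(B)=\cos\pi h$. Put

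$$(x,y)=h^d\sum x_iy_i,\qquad \|x\|_r=\Big(h^d\sum|x_i|^r\Big)^{1/r},\qquad \|x\|_E=h^{-1}(Ax,x)^{1/2}.$$

The letters $C,c$ denote positive constants independent of $h$, and $h$ is always taken sufficiently small. We use the standard inequalities

$$\|x\|_r\le\|x\|_s\le h^{d/s-d/r}\|x\|_r\ \ (r\le s),\qquad \|x\|_6\le C\|x\|_E,\qquad \|Ax\|_2\le\sqrt2\,h\|x\|_E.\tag{2.1}$$

For $d=2$ we also use $\|x\|_r\le C\sqrt r\,\|x\|_E$, $2\le r<\infty$. The Sobolev inequalities here follow from the continuous ones by piecewise linear interpolation.

An ordering of $G$ is *consistent* if there is an integer function $\ell$ such that $\ell_j=\ell_i+1$ whenever $j$ is a neighbor of $i$ that comes later. The natural (lexicographic) and red-black orderings are examples. We normalize $\min\ell=0$, so that $\ell\le dN$.

Fix a number of sweeps $n\le\infty$. Call the point $i$ *active at stage $k$* if $k-\ell_i$ is even and $0\le k-\ell_i<2n$. Let $P_k$ be the coordinate projection on the active points. No two of them are neighbors, so

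$$P_kAP_k=P_k,\qquad \|P_kx\|_E=h^{-1}\|P_kx\|_2.\tag{2.2}$$

Let $\Pi_k$ be the projection on all points with $\ell_i\equiv k\pmod2$, and call stage $k$ *complete* if $P_k=\Pi_k$. We consider the stages $0\le k<k_*=2n+dN$. Those with $dN\le k<2n$ are complete. No constant below depends on $n$ or on the ordering.

We begin with a kernel estimate on $\mathbb Z^3$. Define $\vartheta(\xi)\in[0,\pi]$ by $\cos\vartheta=\frac13\sum\cos\xi_j$.

**Lemma 1:** Let $\chi\in C_c^\infty(\frac12,2)$, $0<\lambda\le1$, $k\in\mathbb Z$, and

$$K(x)=(2\pi)^{-3}\int_{\mathbb T^3}\chi(\lambda^{-1}\sin\vartheta)\,e^{\mathrm i(k\vartheta+x\cdot\xi)}\,d\xi,\qquad x\in\mathbb Z^3.$$

Then, with $C$ depending only on $\chi$,

$$|K(x)|\le C\lambda^3\,\frac{\ln(2+\lambda|k|)}{1+\lambda|k|}.\tag{2.3}$$

If $|x|\ge\max(1,|k|)$, then also $|K(x)|\le C\lambda^3(\lambda|x|)^{-4}$.

**Proof:** We use the following standard fact (see [14]). Let the real phase $\Phi$ and the amplitude $\psi$ range over bounded sets in $C^\infty$, with $\psi$ supported in a fixed compact set. If $\Phi''$ has two eigenvalues of modulus at least $c$ on the support of $\psi$, then

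$$\Big|\int\psi(y)e^{\mathrm i(\tau\Phi(y)+x\cdot y)}dy\Big|\le \frac{C}{1+|\tau|}\tag{2.4}$$

uniformly in $x$. It is proved by localizing and applying stationary phase in two variables.

Put $c_j=\cos\xi_j$ and $u=\nabla\vartheta$. Where $\sin\vartheta\ne0$, differentiation gives $3u_j\sin\vartheta=\sin\xi_j$ and

$$3(\sin\vartheta)\,\vartheta''=\operatorname{diag}(c_j)-(c_1+c_2+c_3)uu^T.\tag{2.5}$$

We claim that a matrix of this form has rank at least two, provided the $c_j$ are not all zero and $u_j\ne0$ whenever $c_j=0$. There are three cases.

- If no $c_j$ vanishes, the matrix is a perturbation of rank at most one of an invertible matrix.
- If $\sum c_j=0$, it is diagonal with at least two non-zero entries.
- Otherwise we may suppose $c_1=0$, $c_2\ne0$ and $\sum c_j\ne0$. For a null vector $z$, the first row gives $u\cdot z=0$, and the second then gives $z_2=0$. These conditions are independent because $u_1\ne0$.

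Hence $\vartheta''$ has rank at least two except at the eight points $\xi^0=(\pm\frac\pi2,\pm\frac\pi2,\pm\frac\pi2)$.

For small $\lambda$ the integrand is supported in two shells of radius comparable to $\lambda$, about $0$ and $(\pi,\pi,\pi)$. Translation by $(\pi,\pi,\pi)$ changes $\vartheta$ into $\pi-\vartheta$, so it suffices to treat the first. There $\vartheta(\lambda y)/\lambda\to|y|/\sqrt3$ in $C^\infty$, and the limit has a Hessian of rank two. Thus (2.4) with $\tau=\lambda k$ gives (2.3) for $\lambda\le\lambda_0$.

For $\lambda\ge\lambda_0$, (2.4) applies outside small neighborhoods of the points $\xi^0$. The ball $|\xi-\xi^0|\le(1+|k|)^{-1/3}$ contributes at most $C/(1+|k|)$. Divide the rest of the neighborhood smoothly into $O(\ln(2+|k|))$ dyadic shells $\xi=\xi^0+\mu y$, $\frac12\le|y|\le2$. Since $\vartheta''(\xi^0)=0$, the phases

$$\mu^{-3}\big[\vartheta(\xi^0+\mu y)-\vartheta(\xi^0)-\mu\nabla\vartheta(\xi^0)\cdot y\big]$$

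are bounded in $C^\infty$. As $\mu\to0$, three times their Hessians tend to the matrix (2.5) with $c_j=\mp y_j$ and $u_j=\pm\frac13$. This has rank at least two. By (2.4), each shell contributes at most $C\mu^3/(1+\mu^3|k|)\le C/(1+|k|)$, and (2.3) follows.

Finally, $|\nabla\vartheta|^2\le\frac13$, because $\cos^2\vartheta\le\frac13\sum c_j^2$. For $|x|\ge|k|$ the phase therefore has gradient at least $c|x|$. After the same scaling by $\lambda$, four integrations by parts give the last assertion. ∎

The next result concerns relaxation with $\omega=2$. The energy alone controls $\|\cdot\|_r$ only for $r\le6$, but an average over $N$ stages controls it for every finite $r$.

**Theorem 1:** Let $d=3$ and $2<r<\infty$. If $e_{k+1}=(I-2P_kA)e_k$ for $k\ge j$, then

$$h\sum_{k=j}^{j+N-1}\big(\|P_ke_k\|_r+\|P_ke_{k+1}\|_r\big)^2\le C_r\|e_j\|_E^2.\tag{2.6}$$

**Proof:** We first reduce to complete stages. By induction on $k$, the values $e_{k,i}$ with $k\le\ell_i+2n$ are unchanged if $n$ is replaced by $\infty$. Only these values occur in (2.6), so let $n=\infty$.

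Put $S_k=I-2P_kA$ and $R_k=I-2(\Pi_k-P_k)A$. Both are involutions preserving $\|\cdot\|_E$. The map $R_l$ alters only points with $\ell_i\ge l+2$. For $l\ge k$ these points are neither active at stage $k$ nor adjacent to active points, so $R_l$ commutes with $S_k$. Define $\bar e_k=R_kR_{k+1}\cdots e_k$; the product is finite. Then

$$\bar e_{k+1}=S_kR_k\bar e_k=(I-2\Pi_kA)\bar e_k.$$

Replacing $e$ by $\bar e$ changes neither side of (2.6). We may therefore assume $P_k=\Pi_k$ and, after renumbering, $j=0$.

Now $e_{k+1}-e_k=-2\Pi_kAe_k$ and $e_{k-1}-e_k=-2\Pi_{k-1}Ae_k$. Adding gives $e_{k+1}+e_{k-1}=2Be_k$. With $\Theta=\arccos B$, it follows that

$$e_k=h(\sin\Theta)^{-1}\big[(\cos k\Theta)y+(\sin k\Theta)z\big],$$

where $y=h^{-1}(\sin\Theta)e_0$ and $z=h^{-1}(I-2\Pi_0)Ae_0$. Both $\|y\|_2$ and $\|z\|_2$ are at most $\sqrt2\|e_0\|_E$.

Let $T$ map $(y,z)$ to $(e_k)_{0\le k\le N}$, and give each stage the weight $h$. Then $TT^*$ is convolution in $k$ with $h^2(\sin\Theta)^{-2}\cos k\Theta$. By Young's convolution inequality it suffices to show that

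$$h\sum_{|k|\le N}\big\|h^2(\sin\Theta)^{-2}e^{\mathrm ik\Theta}\big\|_{r'\to r}\le C_r,\qquad \frac1r+\frac1{r'}=1.\tag{2.7}$$

Since $\sin\Theta\ge2h$, a dyadic partition of unity gives

$$h^2(\sin\Theta)^{-2}=\sum_\lambda\Lambda^{-2}\chi(\lambda^{-1}\sin\Theta),\qquad \Lambda=\lambda/h.$$

Here $\chi$ is a fixed function as in Lemma 1, and $\lambda$ runs over the powers of two in $[h,1]$.

By odd reflection in the faces of the cube, the $(i,i')$ entry of $\chi(\lambda^{-1}\sin\Theta)e^{\mathrm ik\Theta}$ is a sum of terms $\pm K(i-i'')$. The images $i''$ of $i'$ form eight translates of $2N\mathbb Z^3$. A bounded number of them lie within distance $N$ of $i$, and to these we apply (2.3). The others contribute at most $C\lambda^3\Lambda^{-4}$. Hence, for $|k|\le N$,

$$\big\|\chi(\lambda^{-1}\sin\Theta)e^{\mathrm ik\Theta}\big\|_{1\to\infty}\le\frac{C\Lambda^3\ln(2+\Lambda)}{1+\Lambda|k|h}.$$

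The $2\to2$ norm is bounded. By the Riesz–Thorin theorem, the left side of (2.7) is at most

$$C\sum_\lambda\Lambda^{-2}\,h\sum_{|k|\le N}\Big[\frac{\Lambda^3\ln(2+\Lambda)}{1+\Lambda|k|h}\Big]^{1-2/r}\le C_r\sum_\lambda\Lambda^{-4/r}\ln(2+\Lambda)\le C_r.\qquad∎$$

For the damped iteration we write

$$\omega=\frac2{1+\nu},\qquad 2h\le\nu\le\nu_0h,\qquad \beta=\omega-1,\qquad \gamma_k=(1+kh)\beta^{k/2},\tag{2.8}$$

with $\nu_0$ fixed. We need the following uniform version of Young's estimate.

**Lemma 2:** Let $Q$ be diagonal with $0\le Q\le C$, put $D=I+h^2Q$, and assume that

$$\rho(D^{-1}B)\le\mu\equiv(1-\nu^2)^{1/2}.\tag{2.9}$$

Then the matrices $H_k=I-\omega P_kD^{-1}(A+h^2Q)$ satisfy

$$\|H_{k-1}\cdots H_j\|_E\le C\gamma_{k-j},\qquad 0\le j\le k\le k_*.$$

**Proof:** The norm $h^{-1}((A+h^2Q)x,x)^{1/2}$ is uniformly equivalent to $\|x\|_E$, and no $H_k$ increases it. Since $\beta^{-dN}\le C$, we need only consider a run of complete stages.

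Let $e_{k+1}=H_ke_k$, $B_1=D^{-1/2}BD^{-1/2}$ and $A_0=I-B_1/\mu$. By (2.9), $0\le A_0\le2$. Since $\mu=2\sqrt\beta/\omega$, the vectors

$$y_k=\beta^{-k/2}(\Pi_k+\beta^{-1/2}\Pi_{k+1})D^{1/2}e_k$$

satisfy $y_{k+1}=(I-2\Pi_kA_0)y_k$. Thus $(A_0y_k,y_k)$ is constant, and $\|y_{k+1}-y_k\|_2\le C(A_0y_j,y_j)^{1/2}$. Put

$$|y|^2=((I-B_1)y,y)=\mu(A_0y,y)+(1-\mu)\|y\|_2^2.$$

As $1-\mu$ is comparable to $h^2$, we obtain $|y_k|\le C(1+(k-j)h)|y_j|$.

Finally, $ch\|y\|_2\le|y|\le\sqrt2\|y\|_2$. The matrices $\Pi_k+\beta^{\pm1/2}\Pi_{k+1}=I+O(h)$ are therefore uniformly bounded in the norm $|\cdot|$, and we may return to $e_k$. ∎

## 3. Application to Non-linear Difference Equations

Let the functions $s_i$ satisfy (1.2) with a subcritical $M$, and let $s_i(0)=0$. With $\omega$ as in (2.8), consider

$$(1+h^2\theta_k)(e_{k+1}-e_k)+\omega P_k\big[Ae_k+h^2s(e_k)\big]=0,\qquad 0\le k<k_*.\tag{3.1}$$

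Products of grid functions are pointwise. We assume only that $\theta_{k,i}$ is a value of $s_i'$ at some point between $e_{k,i}$ and $e_{k+1,i}$. Put

$$v_k=\frac{e_{k+1}-e_k}h,\qquad u_k=P_k(|e_k|+|e_{k+1}|),$$

$$W(e)=\tfrac12\|e\|_E^2+h^d\sum_i\int_0^{e_i}s_i(t)\,dt,\qquad W_k=W(e_k).$$

The energy $W$ is convex, with gradient $g(e)=h^{-2}Ae+s(e)$.

Suppose $\|e\|_E,\|\tilde e\|_E\le K$. The Sobolev inequalities and (2.1) give

$$\|M(|e|+|\tilde e|)\|_{3/2}+h\|M(|e|+|\tilde e|)\|_3\le C(K).\tag{3.2}$$

For $d=2$, every finite $\|\cdot\|_r$ norm of $M(|e|+|\tilde e|)$ is bounded. Indeed, expanding the exponential series bounds $\|\exp(\epsilon(|e|+|\tilde e|)^2)\|_1$ for small $\epsilon=\epsilon(K)$.

By (3.1), $|v_k|\le2h|g(e_k)|$ pointwise. Since $|s(e)|\le M(|e|)|e|$, it follows from (2.1), (2.2) and (3.2) that, when $\|e_k\|_E\le K$,

$$\tfrac12\|e_k\|_E^2\le W_k\le C\|e_k\|_E^2,\qquad \|v_k\|_2=\|e_{k+1}-e_k\|_E\le C\|e_k\|_E.\tag{3.3}$$

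If $d=3$, increase $p$ if necessary so that $p>3$, keeping $a<(5-p)/2$. Choose exponents $3\le q<\bar q<\infty$ with $1-d/q\ge a$, and with $\bar q<6/(p-3)$ if $d=3$. Define $m_k=\|M(u_k)\|_{\bar q}$. Then

$$h\|M(u_k)\|_\infty\le h^am_k.\tag{3.4}$$

**Lemma 3:** If $\|e_k\|_E\le K$ for $j\le k\le j'$, where $j'-j\le N$, then $h\sum_{j\le k<j'}m_k\le C(K)$.

**Proof:** For $d=2$ each $m_k$ is bounded. Let $d=3$. Since $(p-3)/6<1/\bar q$, there are $\alpha<2$ and $r<\infty$ with

$$\frac{p-1-\alpha}6+\frac\alpha r\le\frac1{\bar q}.$$

Put $z_k=\|P_ke_k\|_r+\|P_ke_{k+1}\|_r$. Hölder's inequality gives

$$m_k\le C\big(1+\|u_k\|_6^{p-1-\alpha}\|u_k\|_r^\alpha\big)\le C(1+z_k^\alpha).\tag{3.5}$$

Equation (3.1) can be written as

$$e_{k+1}=(I-2P_kA)e_k-h^2F_k,\qquad F_k=\frac\nu hv_k+(1+\nu)h\theta_kv_k+2P_ks(e_k).$$

By (2.2) and (3.4), $\|h^2F_k\|_E=h\|F_k\|_2\le Ch(1+m_k)$.

Let $Z_l=(h\sum_{j\le k<l}z_k^2)^{1/2}$. Apply Theorem 1 to the homogeneous solutions generated by $e_j$ and by each $h^2F_k$. The contribution of $F_k$ to $z_k$ itself is covered by the inequality $h^{1/2}\|x\|_\infty\le C\|x\|_E$. Adding and using (3.5), we find

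$$Z_l\le C_1+C_1\big((l-j)h\big)^{1-\alpha/2}Z_l^\alpha.\tag{3.6}$$

The same inequality for $\|x\|_\infty$ gives $Z_{l+1}\le Z_l+C_2$.

Choose $\tau>0$ with $\tau^{1-\alpha/2}(2C_1+C_2)^\alpha\le1$. If $Z_l\le2C_1$ and $(l+1-j)h\le\tau$, then (3.6) gives $Z_{l+1}\le2C_1$. By induction this bound holds on every run of at most $\tau N$ stages. A bounded number of such runs covers $[j,j')$, and (3.5) completes the proof. ∎

**Theorem 2:** For every $R$ there are $h_0,C,c>0$, depending only on $d,M,a,\nu_0,R$, such that for $h\le h_0$ every solution of (3.1) with $\|e_0\|_E\le R$ satisfies

$$\|e_k\|_E\le Ce^{-ckh}\|e_0\|_E,\qquad 0\le k\le k_*.\tag{3.7}$$

**Proof:** Consider first a block of at most $N$ stages, beginning at $j$, on which $\|e_k\|_E\le K$. By (3.1),

$$P_kg(e_k)=-\frac{(1+h^2\theta_k)v_k}{\omega h}.\tag{3.8}$$

Taylor's formula, with (2.2), (3.3) and (3.4), gives

$$W_{k+1}-W_k=-\frac\nu2\|v_k\|_2^2+r_k,\qquad |r_k|\le h^2(M(u_k)v_k,v_k)\le Ch^{1+a}m_kW_k.\tag{3.9}$$

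By Lemma 3, the energy grows by at most a factor $1+Ch^a$ between any two times in the block.

Now suppose that the block consists of $N$ complete stages, and put $V=h\sum_{j\le k<j+N}\|v_k\|_2^2$. Since $\nu\ge2h$,

$$W_{j+N}\le(1+Ch^a)W_j-V.\tag{3.10}$$

We need a lower bound for $V$. We have

$$P_{k-1}g(e_k)=P_{k-1}g(e_{k-1})+h^{-1}v_{k-1}+s(e_k)-s(e_{k-1}).$$

For $j<k<j+N$, $P_{k-1}+P_k=I$. Hence (3.8) yields

$$g(e_k)=\frac{v_{k-1}-v_k}{2h}+y_k,\qquad \|y_k\|_2\le C\sum_{l=k-1}^k(1+h^am_l)\|v_l\|_2.$$

By convexity, $W_k\le(g(e_k),e_k)$. Multiply this by $h\chi_k$, where $\chi_k=h\min(k-j,\,j+N-k)$, and sum by parts:

$$\begin{aligned}h\sum\chi_kW_k&\le\tfrac12\sum(v_k,\chi_{k+1}e_{k+1}-\chi_ke_k)+h\sum\chi_k\|y_k\|_2\|e_k\|_2\\&\le V+C(VW_j)^{1/2}+Ch^aW_j.\end{aligned}$$

The last step uses $|\chi_{k+1}-\chi_k|\le h$, $\|e_k\|_2+\|v_k\|_2\le CW_j^{1/2}$, and Lemma 3.

If $W_k\ge W_j/2$ throughout the block, the left side is at least $W_j/10$. Then $V\ge cW_j$ for small $h$, and we use (3.10). If instead some $W_k<W_j/2$, then $W_{j+N}\le\frac34W_j$. In either case,

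$$W_{j+N}\le(1-c)W_j.\tag{3.11}$$

It remains to justify the bound $K$. By (3.3), we can choose $K=K(R)$ so that $W_k\le2W_0$ implies $\|e_k\|_E,\|e_{k+1}\|_E\le K$. Assume $W_l\le2W_0$ for $l\le k$. The stages $0,\dots,k$ divide into blocks of $N$ complete stages and at most $2d+1$ other blocks of length at most $N$. Therefore

$$W_{k+1}\le(1+Ch^a)^{2d+1}W_0\le2W_0.$$

By induction the bound $K$ always holds, and (3.11) gives (3.7). ∎

We can now recover the exact rate and compare different choices of $\theta_k$.

**Theorem 3:** In addition to the hypotheses of Theorem 2, assume (2.9) with $Q=\operatorname{diag}(s_i'(0))$. Then

$$\|e_k\|_E\le C\gamma_k\|e_0\|_E.$$

If $\tilde e_k$ is a second solution of (3.1), with coefficients $\tilde\theta_k$ and with $\tilde e_0=e_0$, then

$$\|e_k-\tilde e_k\|_E\le Ch^a\gamma_k\|e_0\|_E.$$

**Proof:** Write (3.1) as

$$e_{k+1}=H_ke_k-h^2D^{-1}Y_k,\qquad Y_k=\omega P_k[s(e_k)-Qe_k]+h(\theta_k-Q)v_k.$$

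By (2.2), $\|h^2D^{-1}Y_k\|_E\le h\|Y_k\|_2$.

For $|t|\le u$ we have $|s_i'(t)-s_i'(0)|\le M(u)\min(1,u)$. Put

$$\zeta_k=\|M(u_k)\min(1,u_k)\|_q.$$

Hölder's inequality gives $\zeta_k\le m_k\|u_k\|_6^\eta$, where $\eta=\min(1,\,6/q-6/\bar q)>0$. By Theorem 2 and Lemma 3,

$$h\sum_k(1+kh)\zeta_k\le C.\tag{3.12}$$

The first term of $Y_k$ has $\|\cdot\|_2$ norm at most $C\zeta_k\|e_k\|_E$. By (2.1) and (3.3), the second has norm at most $Ch^a\zeta_k\|e_k\|_E$.

Let $X_k=\|e_k\|_E/\gamma_k$. Lemma 2 and the inequality $\gamma_{k-l-1}\gamma_l\le C(1+lh)\gamma_k$ give

$$X_k\le C\|e_0\|_E+Ch\sum_{l<k}(1+lh)\zeta_lX_l.$$

The first assertion follows from Gronwall's inequality and (3.12).

For two solutions, the mean value theorem and the first assertion give

$$\|Y_k-\tilde Y_k\|_2\le C(\zeta_k+\tilde\zeta_k)\big(\|e_k-\tilde e_k\|_E+h^a\gamma_k\|e_0\|_E\big).$$

The same argument, applied to $\|e_k-\tilde e_k\|_E/\gamma_k$, proves the second assertion. ∎

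## 4. Iterative Processes and Uniform Rates of Convergence

Both processes visit the points in the given order. At the point $i$ they replace $x_i$ by $x_i+\delta$, where $x$ is the current vector and $\delta$ is defined as follows. We write $\mathbf 1_i$ for the $i$th unit vector.

I. The E-G-S-P:
$$f_i(x+\omega^{-1}\delta\,\mathbf 1_i)=0.\tag{4.1}$$

II. The E-G-S-N-P:
$$[1+h^2\sigma_i'(x_i)]\delta+\omega f_i(x)=0.\tag{4.2}$$

Under (1.2), both are always defined and (1.1) has a unique solution $x^*$. The asymptotically optimal parameter found in [1] is

$$\omega_{opt}=\frac2{1+[1-\rho(D^{-1}B)^2]^{1/2}}\le\omega_h,\qquad D=I+h^2\operatorname{diag}(\sigma_i'(x_i^*)).$$

**Theorem 4:** Let $M$ be subcritical, let $a$ be as in Section 1, and let $R>0$. There are $h_0,C>0$, depending only on $d,M,a,R$, with the following property. Suppose that $h\le h_0$, that (1.2) holds, that the ordering is consistent, and that

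$$\|x^*\|_\infty\le R,\qquad\|x^{(0)}-x^*\|_E\le R,\qquad\omega_{opt}\le\omega\le\omega_h.$$

Then each process satisfies (1.3), and the two processes started from $x^{(0)}$ satisfy (1.4).

**Proof:** Put $s_i(t)=\sigma_i(x_i^*+t)-\sigma_i(x_i^*)$. These functions satisfy (1.2) with the subcritical majorant $M(R+t)$. The restriction on $\omega$ gives (2.9) and $\nu\ge\sin\pi h\ge2h$. It also gives $\nu\le\nu_0h$, because

$$\rho(D^{-1}B)\ge\frac{\cos\pi h}{1+h^2M(R)}.$$

Rearrange the first $n$ sweeps so that the $m$th update of the point $i$ takes place at stage $\ell_i+2(m-1)$. At that stage its earlier neighbors have been updated $m$ times and its later neighbors $m-1$ times, as in the original order. Hence every update has its original value.

By (4.2), or by (4.1) and the mean value theorem, the errors $e_k$ of the rearranged computation satisfy (3.1). Moreover $e_{k_*}=x^{(n)}-x^*$ and $\gamma_{k_*}\le C(1+nh)\beta^n$. Theorem 3 now gives both estimates. ∎

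Write $W^{(n)}=W(x^{(n)}-x^*)$. For $0<\epsilon<1$, let $n_\epsilon$ be the first $n$ with $W^{(n)}\le\epsilon W^{(0)}$. Let $\tilde n_\epsilon$ be the corresponding number for the other process.

**Corollary:** Under the hypotheses of Theorem 4, with the natural ordering and $x^{(0)}\ne x^*$,

$$cN\ln(c/\epsilon)\le n_\epsilon\le CN\ln(C/\epsilon),\qquad |n_\epsilon-\tilde n_\epsilon|\le C\epsilon^{-1}N^{1-a}.$$

**Proof:** The upper bound for $n_\epsilon$ follows from (3.7). By (3.3) and (3.9), $W_{k+1}\ge(1-Ch-Ch^{1+a}m_k)W_k$. Lemma 3 then gives $W^{(n)}\ge ce^{-Cnh}W^{(0)}$, which is the lower bound.

Put $e=x^{(n)}-x^*$ and $v=(x^{(n+1)}-x^{(n)})/h$, and let $U$ be the strictly upper triangular part of $B$. A full sweep satisfies

$$\omega^{-1}(1+h^2\theta)hv-hU^Tv+Ae+h^2s(e)=0,$$

where $h\|\theta\|_3\le C$ by (3.2). In the natural ordering, $(\frac12I-U)e$ is a combination of first differences of $e$. Hence $\|(\omega^{-1}I-U)e\|_2\le Ch\|e\|_E$. Taking the inner product of the sweep equation with $e$, and using $(s(e),e)\ge0$, we obtain $\|e\|_E\le C\|v\|_2$.

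The change of energy in a single point update is unaffected by the rearrangement into stages. The sum of the bounds for the remainders in (3.9), over all stages, is at most $Ch^aW^{(0)}$ by Theorem 2 and Lemma 3. Regrouping by sweeps therefore gives

$$W^{(n')}\le W^{(n)}-ch\sum_{n\le l<n'}W^{(l)}+Ch^aW^{(0)},\qquad n\le n'.\tag{4.3}$$

By (1.3), (1.4) and (3.2), also $|W^{(n)}-\tilde W^{(n)}|\le Ch^aW^{(0)}$.

Suppose $\tilde n_\epsilon<n_\epsilon$. In (4.3) take $n=\tilde n_\epsilon$ and $n'=n_\epsilon-1$. Since $W^{(l)}>\epsilon W^{(0)}$ for $l\le n'$, we get

$$ch\epsilon(n_\epsilon-1-\tilde n_\epsilon)\le Ch^a.$$

The other case is symmetric. ∎

The bound on $x^*$ follows from the discrete maximum principle when the boundary values and the numbers $\sigma_i(0)$ are bounded. The hypotheses thus hold, on fine meshes, for the problems $\Delta u=e^u$ and $\Delta u=u^3$ of [1] with the start obtained by interpolating the boundary values. The constant start also used in [1] has an error norm of order $h^{-1/2}$ and is not covered.

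## 5. Sharpness of the Hypotheses

In this section $b=0$ and $\sigma_i(0)=0$, so that $x^*=0$. We take $\omega=\omega_h$ and put $\phi_i=h^2\sigma_i$.

Write $w_k(i)=x_i^{(n)}$ for $k=\ell_i+2n$, where $\ell$ may now be shifted by a constant. For the update from $w_{k-1}(i)$ to $w_{k+1}(i)$, let $\bar w_k$ be the mean of $w_k$ over the neighbors of $i$, and let $\hat w_k=(w_{k+1}+\beta w_{k-1})/\omega$. Processes I and II become, respectively,

$$\phi_i(\hat w_k)=\bar w_k-\hat w_k,\tag{5.1}$$

$$\phi_i(w_{k-1})+\phi_i'(w_{k-1})(\hat w_k-w_{k-1})=\bar w_k-\hat w_k.\tag{5.2}$$

**Theorem 5:** Let $d=3$ and $M(t)=L(1+t)^{p-1}$ with $p\ge5$. For each of the two processes the following hold.

(a) For every sufficiently small $h$ and every consistent ordering, there are functions $\sigma_i$ satisfying (1.2) and a start with

$$\|x^{(0)}\|_E\le Ch^{(p-5)/(2p-2)}$$

such that $\|x^{(n)}\|_E\to\infty$.

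(b) If $p>5$, there is a single function $\sigma$, independent of $i$ and $h$ and satisfying (1.2), for which (1.3) fails with the red-black ordering. Along a sequence of meshes, there are starts with $\|x^{(0)}\|_E\to0$ whose iterates reach norm at least $\exp(cN^\kappa)$, for some $\kappa>0$.

**Proof:** Put $T=Kh^{-2/(p-1)}$, where $K$ is a large constant to be chosen last.

*Interpolation.* Call a set of pairs $(t_k,y_k)$ *admissible* if, with constants independent of $h$ and $K$,

- $|t_k|\ge cT$ and $0<y_k/t_k\le C$;
- the $y_k$ are ordered in the same way as the $t_k$;
- any two nodes $t_k$ of the same sign differ by a factor at least $1+c$.

Join successive levels $y_k$, starting from zero, by smooth steps placed between $t_k/(1+c)$ and $t_k$. This gives a smooth non-decreasing $\phi$ with $\phi(t_k)=y_k$ and $\phi'(t_k)=0$. It vanishes for $|t|\le cT$, and $\phi'+|\phi''|\le C$. Since $h^{-2}=(T/K)^{p-1}$, the function $\sigma=h^{-2}\phi$ satisfies (1.2) when $K$ is large.

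*A sequence for process I.* Let $\lambda\in(1,1.02)$ be the positive root of $121\lambda^2-24\lambda-100=0$. Define

$$(\xi_{-1},\xi_0,\xi_1,\xi_2,\xi_3)=(-11,\,2,\,12,\,4,\,-10),\qquad \xi_{k+5}=\lambda\xi_k.$$

Substitution shows that $\xi_{k-1}+\xi_{k+1}=\tau_k\xi_k$, where

$$\tau_k=\tfrac12\quad\text{if }\xi_k>0,\qquad \tau_k=\frac{11\lambda-4}{10}\in(0,1)\quad\text{if }\xi_k<0.$$

Recurrences of this kind are studied in [15].

The number $\lambda$ is a quadratic irrational whose conjugate has modulus less than one, so no non-zero power of $\lambda$ is rational. The $\xi_k$ are therefore distinct. As they form five geometric progressions with the same ratio, the quotients of distinct terms are bounded away from 1.

Let $\mu=\frac12$ or $\mu=1$. Suppose that $w_k=T\xi_k$ and $\bar w_k=(\mu+\epsilon_k)T\xi_k$, with $|\epsilon_k|\le\eta$. Then

$$(\hat w_k,\ \bar w_k-\hat w_k)=T\xi_k\Big(\frac{\tau_k}2+O(h),\ \ \mu-\frac{\tau_k}2+O(h+\eta)\Big).\tag{5.3}$$

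Without the error terms, these pairs lie on two rays of positive slope and have separated nodes. Hence the pairs (5.3), $k\ge1$, are admissible for small $h$ and $\eta$.

*A sequence for process II.* Take $\xi_k=(-1)^{\lfloor k/2\rfloor}\Lambda^k$ with a fixed $\Lambda\ge10$. Suppose that $w_k=T\xi_k$ and $|\bar w_k|\le\Lambda|w_{k-1}|$. Then $\hat w_k=-(\Lambda^2-\beta)w_{k-1}/\omega$, and so

$$\frac{\Lambda^2}4\le\frac{\bar w_k-\hat w_k}{w_{k-1}}\le\Lambda^2.$$

The pairs $(w_{k-1},\bar w_k-\hat w_k)$, $k\ge1$, are admissible. Their interpolant satisfies (5.2), since its derivative vanishes at the nodes.

*Proof of (a) for process I.* Choose a $2\times2\times2$ block of grid points, and shift $\ell$ so that its minimum on the block is zero. Prescribe $w_k=T\xi_k$ on the block. At all other points take $\sigma_i(t)=Lp^{-2}|t|^{p-1}t$, start from zero, and apply (5.1).

The outside values vanish for $k\le0$. As long as they are bounded by $T\lambda^{k/5}$, we have $|\bar w_k|\le CT\lambda^{k/5}$. At an outside point, (5.1) then gives

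$$|\hat w_k|\le C(h^{-2}|\bar w_k|)^{1/p}\le CK^{-1+1/p}T\lambda^{k/5}.$$

Also $|w_{k+1}|\le|w_{k-1}|+2|\hat w_k|$. For large $K$, induction and summation of a geometric series show that all outside values satisfy

$$|w_k|\le CK^{-1+1/p}T\lambda^{k/5}.$$

Each point of the block has three of its six neighbors in the block. Thus (5.3) applies there with $\mu=\frac12$, and $\eta$ is as small as we please when $K$ is large. Define $\phi_i$ at each of the eight points by interpolating its own pairs. Then (5.1) holds everywhere, and the orbit tends to infinity. Its initial norm is at most

$$Ch^{1/2}T=CKh^{(p-5)/(2p-2)}.$$

*Proof of (a) for process II.* At one point, with $\ell$ shifted to be zero there, prescribe $w_{2n}=T\xi_{2n}$. Elsewhere take $\sigma_i=0$ and start from zero.

The updates at the other points are linear and do not increase $\|x\|_E$. A change $\delta$ at the chosen point increases it by at most $h^{1/2}|\delta|$. Consequently, just before the update from $w_{k-1}$ at that point,

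$$|\bar w_k|\le\|x\|_\infty\le C_0h^{-1/2}\|x\|_E\le4C_0|w_{k-1}|,$$

with $C_0$ absolute. Take $\Lambda=\max(10,4C_0)$ and define $\phi_i$ at the chosen point by interpolation. The orbit diverges, and its initial norm is $h^{1/2}T$.

*Proof of (b).* Use the sequence $\xi_k$ belonging to the process, and let $\ell_i\in\{0,1\}$. Choose $0<3\kappa<(p-5)/(p-1)$ and put $J=\lfloor N^\kappa\rfloor$. Set $x_i^{(0)}=T\xi_{\ell_i}$ at the points within $J$ grid steps of a central point, and zero elsewhere. Then

$$\|x^{(0)}\|_E^2\le ChJ^3T^2\to0.$$

Let $\phi$ interpolate the admissible pairs obtained with $\bar w_k=T\xi_k$, $1\le k\le J$. By induction, $w_k(i)=T\xi_k$ at the points of the proper parity within $J-k$ steps of the center. The central value thus reaches $\exp(cJ)$ in modulus. Since $\|x\|_E\ge ch^{1/2}\|x\|_\infty$, so does the norm, with a smaller $c$.

Only finitely many nodes are used for each $N$. Choose a sequence of meshes so sparse that, in modulus, all nodes and all values $h^{-2}y_k$ for one mesh exceed twice those for the preceding mesh. The step construction then gives one function $\sigma$ that interpolates all the data and satisfies (1.2). ∎

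Theorem 5 shows that the growth condition in Theorem 4 cannot be relaxed to any $p\ge5$. It does not decide the behavior for the particular function $|u|^{p-1}u$ in that range.

Our last result shows that, for the E-G-S-P, some restriction on the start is needed even for a subcritical power.

**Theorem 6:** Let $d=2$ or $3$ and $\sigma_i(t)=t^3$. For every sufficiently large $N$ divisible by 3 and every consistent ordering, the E-G-S-P with $\omega=\omega_h$ has an orbit of period five.

**Proof:** Let $\psi$ be the sequence of period six beginning with $0,1,1,0,-1,-1$ at index zero, and put $\Psi(i)=\prod_j\psi(i_j)$. Then $\Psi$ vanishes on the boundary, $B\Psi=\frac12\Psi$, and $\Psi^3=\Psi$. The substitution $w_k(i)=h^{-1}\Psi(i)y_k$ reduces (5.1) to

$$\hat y_k+\hat y_k^3=\tfrac12y_k,\qquad \hat y_k=\frac{y_{k+1}+(\omega-1)y_{k-1}}\omega.\tag{5.4}$$

This system depends on $h$ only through $\omega$.

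Let $z\in(0.72,0.73)$ solve $z+z^4=1$. For $\omega=2$, (5.4) has the solution of period five

$$(y_0,\dots,y_4)=2\sqrt z\,(0,\ 1+z,\ 1,\ -1,\ -1-z).$$

Its linearization is $\eta_{k+1}+\eta_{k-1}=\tau_k\eta_k$, with indices modulo five, where

$$\tau_0=1,\qquad \tau_{\pm1}=\frac1{1+3z}\in(0.31,0.32),\qquad \tau_{\pm2}=\frac1{1+3z^3}\in(0.46,0.48).$$

A non-zero odd solution would require $\tau_1(1+\tau_2)=1$, and a non-zero even solution would require $(2-\tau_1)(1-\tau_2)=1$. Both products are less than $0.92$, so the linearization is invertible.

By the implicit function theorem, a non-constant solution of period five persists for all $\omega$ near 2. In particular it exists for $\omega=\omega_h$ when $N$ is large. The iterates $x_i^{(n)}=h^{-1}\Psi(i)y_{\ell_i+2n}$ then have period five. ∎
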